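# The Price of a Simple Model: Sharp Thresholds for Identification of Complex Systems in $\mathcal H_\infty$ and $\ell_1$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The principle of minimizing unmodeled dynamics asks for the element of a simple model set that is closest to an unknown stable system. We determine how closely it can be followed from finite data in the $\mathcal H_\infty$ and $\ell_1$ norms. The system is scalar, the input is bounded, and the output noise is white Gaussian with variance $\sigma^2$. The models are rational, of fixed order $d\ge2$, with free poles of modulus at most $1-1/m$, where $m$ is large. An estimate of order $d$ must have error at most $C$ times the smallest error in the model set, plus a small $\epsilon$. We prove that three is a sharp threshold for $C$: 1) for $C>3$, of the order of $m\log m\cdot\sigma^2/\epsilon^2$ samples suffice in either norm; 2) for $C<3$, no finite experiment suffices in $\mathcal H_\infty$, even without noise; and 3) for $1<C<3$, the sample complexity in $\ell_1$ has the exact order $(m^2/\log m)\,\sigma^2/\epsilon^2$. For estimates of unrestricted order, the same transition occurs at $C=2$. The lower bounds allow inputs chosen by feedback.**

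## I. Introduction

Robust control design starts from a simple model and a bound, in an induced norm, on what the model leaves out. The real system is seldom simple. Venkatesh and Dahleh [19] therefore proposed that identification should aim at the model closest to the real system, and should find it without first identifying the whole system. They called this the minimize-unmodeled-dynamics (MUD) principle. They realized it for linearly parameterized model sets in the $\mathcal H^2$, Hardy–Sobolev, and $\ell_1$ norms. They did not treat $\mathcal H_\infty$, and they left rational model structures as an open problem.

Three questions remain. 1) Can the best rational model in an induced norm be identified at all? 2) If so, is this cheaper than identifying the system? 3) If it is impossible or expensive, how much additional unmodeled dynamics must be accepted?

We answer these questions for scalar systems with bounded inputs and white Gaussian output noise. The models have a fixed order $d\ge2$ and time constants of up to $m$ samples. We take $m$ large, which corresponds to light damping or fast sampling.

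In both norms, a model of order $d$ whose unmodeled dynamics exceed the minimum by any factor above *three* can be found from a record of length nearly linear in $m$. No prior bound on the system is needed. In $\mathcal H_\infty$, a factor below three cannot be guaranteed from any finite record, unless the order of the estimate grows in proportion to $m$. In $\ell_1$, every factor above one can be guaranteed, but below three the required length jumps to order $m^2/\log m$. This saves only a logarithm over estimating $m$ unrelated impulse-response coefficients. Thus, in the worst case, the economy that motivates the MUD principle is available above the factor three and is lost below it.

The two lower bounds have a common mechanism. Suppose the data appear to come from a system $F$. For suitable models $G$, there is a system $T$ that produces essentially the same data, lies at distance about $\|F-G\|$ from $G$, and satisfies
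$$\|T-\hat G\|\approx\|F-G\|+\|G-\hat G\|$$
for the estimate $\hat G$. In $\mathcal H_\infty$, the difference $T-F$ is hidden in a narrow resonance. In $\ell_1$, it is hidden in many small spikes. We then exhibit several models at unit distance from $F$ such that every low-order estimate is about twice as far from one of them.

Sections II and III fix the setting. Section IV states the main theorem and discusses earlier work. Section V gives the input and an estimator common to both norms. Sections VI and VII treat $\mathcal H_\infty$ and $\ell_1$. Three lemmas are proved in the Appendix.

## II. Notation

A system is a real sequence $T=(T_k)_{k\ge0}\in\ell_1$, with transform $T(\lambda)=\sum_kT_k\lambda^k$. We write
$$\|T\|_\infty=\max_{|\lambda|=1}|T(\lambda)|\ \le\ \|T\|_1=\sum_k|T_k|.$$
A system norm without a subscript is either of these, the same one throughout a statement. The truncation $P_M$ keeps the coefficients with $k<M$. For $v\in\mathbb C^M$, let $\langle v,T\rangle=\sum_{j<M}v_jT_j$. Probability and expectation are $\mathcal P$ and $\mathbb E$. The letter $c$ denotes positive constants that may change from line to line. They are absolute unless a dependence is indicated.

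## III. Preliminaries

### A. Rational Model Sets

Let $\mathcal G_d$ be the set of stable systems $p/q$, where $p$ and $q$ are real polynomials of degree at most $d$. For an integer $m\ge2$, let $\mathcal G_{d,m}$ be the subset with
$$q(\lambda)=\prod_{i=1}^d(1-a_i\lambda),\qquad |a_i|\le1-1/m .$$
The difference of two elements of $\mathcal G_{d,m}$ lies in $\mathcal G_{2d,m}$.

*Lemma 1:* Every $D\in\mathcal G_{2d,m}$ satisfies
$$\|D\|_1\le(4d+1)\|D\|_\infty,\qquad \sum_kk|D_k|\le13dm\|D\|_1 .$$

*Proof:* The first inequality is the theorem of Boyd and Doyle [2] for order $2d$.

For the second, let $\Theta=\prod_{i\le2d}(\lambda-\bar a_i)/(1-a_i\lambda)$. The function $D/\Theta$ is analytic on $|\lambda|\ge1$, including infinity, so it is bounded there by $\|D\|_\infty$. On the circle of radius $\varrho=1+1/(2m)$, each factor of $\Theta$ has modulus at most $(\varrho-|a_i|)/(1-\varrho|a_i|)\le3$.

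Spijker's lemma [17] states that a rational function $f$ of degree $s$, without poles on the unit circle, satisfies $\int_0^{2\pi}|f'(e^{i\omega})|d\omega\le2\pi s\max_\omega|f(e^{i\omega})|$. Applied to $D(\varrho\lambda)$, it gives
$$k|D_k|\le2d\,9^d\varrho^{-k}\|D\|_\infty .$$
Since $\varrho^{7dm}\ge9^d$, the terms with $k\ge7dm$ sum to at most $6dm\|D\|_\infty$. The others sum to at most $7dm\|D\|_1$. ∎

Consequently, if $M\ge65d^2m/\eta$, then in either norm
$$\sum_k\min(1,k/M)|D_k|\le\eta\|D\|,\qquad D\in\mathcal G_{2d,m}. \tag{1}$$
For $G=p/q$ and $G'=p'/q'$ in $\mathcal G_{d,m}$, we also have
$$\|p\|_1\le2^d\|G\|_1,\quad\|1/q\|_1\le m^d,\quad\|1/q-1/q'\|_1\le m^{2d}\|q-q'\|_1. \tag{2}$$
Hence $\mathcal G_{d,m}$ meets every closed ball in a compact set, and best approximations exist.

We will use the resonators
$$\beta_\omega(\lambda)=\frac{1/m}{1-(1-1/m)e^{-i\omega}\lambda},\qquad R_\omega=\beta_\omega+\beta_{-\omega}\in\mathcal G_{2,m}.$$
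On the unit circle, $\operatorname{Re}(1/\beta_\omega)\ge1$. Also $|1-\zeta|\le2|1-a\zeta|$ when $|\zeta|=1$ and $0\le a\le1$. These facts give, for $|\lambda|=1$,
$$|1-2\beta_\omega(\lambda)|\le1,\qquad|\beta_\omega(\lambda)|\,|\lambda-e^{i\omega}|\le\frac2m,\qquad\operatorname{Re}R_\omega(e^{i\omega})\ge1. \tag{3}$$
In particular, if $\omega\in[\pi/4,3\pi/4]$, then $|\beta_{-\omega}|\le3/m$ on the upper half of the circle.

### B. Experiments

The system starts at rest, and we observe
$$y(t)=\sum_{k=0}^tT_ku(t-k)+w(t),\qquad0\le t<n,$$
where the $w(t)$ are independent Gaussian variables with mean zero and variance $\sigma^2$. A *procedure* of length $n$ chooses each $u(t)\in[-1,1]$ from the past data and independent randomness. It then returns an estimate $\hat G$.

## IV. Problem Formulation and Discussion

The unavoidable unmodeled dynamics of $T$ are measured by
$$\gamma(T)=\min_{G\in\mathcal G_{d,m}}\|T-G\|.$$
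For $C\ge1$ and $\epsilon>0$, a procedure is *$(C,\epsilon)$-accurate* if
$$\mathcal P_T\{\|T-\hat G\|\le C\gamma(T)+\epsilon\}\ge9/10\qquad\text{for every }T\in\ell_1. \tag{4}$$
The sample complexity $\mathcal N$ is the least length of such a procedure, or infinity if none exists. The MUD principle is the case $C=1$.

*Theorem 1:* Fix $d\ge2$ and $C>1$. Put $C_*=3$ if estimates must lie in $\mathcal G_d$, and $C_*=2$ if they may be arbitrary systems. There are positive constants $c_1,c_2,m_0$, depending only on $d$ and $C$, such that the following statements hold for $m\ge m_0$ and $0<\epsilon\le\sigma/\sqrt{\log m}$.

1) If $C>C_*$, then in both norms
$$c_1\,m\,\frac{\sigma^2}{\epsilon^2}\le\mathcal N\le c_2\,m\log m\,\frac{\sigma^2}{\epsilon^2}.$$

2) If $C<C_*$, then $\mathcal N=\infty$ in $\mathcal H_\infty$.

3) If $C<C_*$, then in $\ell_1$
$$c_1\frac{m^2}{\log m}\frac{\sigma^2}{\epsilon^2}\le\mathcal N\le c_2\frac{m^2}{\log m}\frac{\sigma^2}{\epsilon^2}.$$

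Part 1) follows from Proposition 1 and Theorems 2, 4, and 5. Part 2) follows from Theorem 3, and part 3) from Theorems 6 and 7.

*Remark 1:* In [19], a bound $\gamma(T)\le\gamma$ is given, and the supremum over $T$ is taken inside the probability. The systems used in our lower bounds for $C<C_*$ satisfy $\gamma(T)\le12\epsilon/(C_*-C)$. Those bounds therefore also hold in the formulation of [19], including $C=1$, once $\gamma$ exceeds this value. Our upper bounds are stated for (4).

*Example 1:* The transition already occurs for the one-pole model set studied in [19]. Take the models $\theta\beta_0$, $\theta\in\mathbb R$, and the $\ell_1$ norm. Apply a unit step. The average output is $\bar y=\langle v,T\rangle+\bar w$, where $v_k=1-k/n$ for $k<n$. Since $\langle v,\beta_0\rangle\ge1-m/n$, the estimate $\hat\theta=\bar y/\langle v,\beta_0\rangle$ satisfies, for $n>m$ and every $\theta$,
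$$|\hat\theta-\theta|\le\frac{\|T-\theta\beta_0\|_1+|\bar w|}{1-m/n}.$$
Thus the factor $2.01$ costs $\mathcal O(m+\sigma^2/\epsilon^2)$ samples. The proof of Theorem 7 shows that, for large $m$, the factor $1.99$ costs at least $c\,m^2\sigma^2/(\epsilon^2\log m)$ samples, although the model has a single parameter.

### A. Identification With Unmodeled Dynamics

The results of [19] concern fixed linear model sets, with constants that depend on the poles. That framework is developed further in [14]. Restricted-complexity set-membership identification [7], [8] bounds the worst-case error of a simple model over the systems consistent with the data.

Ettehad and Foucart [6] solve optimal recovery problems for systems near a linear subspace, from exact point evaluations. A factor of at least two appears in their disc-algebra results. The $\mathcal H_\infty$ threshold for unrestricted estimates is the most elementary part of Theorem 1 and is close to that work.

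Finite-sample analyses such as [10], [15], and [18] assume that the real system has finite order or a prescribed decay. Misspecified finite model sets are studied in [4]. To our knowledge, neither the threshold three for rational models nor the transition in the $\ell_1$ sample complexity has been established before.

### B. Statistical Estimation

The constants three and two have a precedent in density estimation. Minimum-distance estimates attain the factor three in total variation [20], [5]. Bousquet, Kane, and Moran [1] showed that three is optimal for proper estimates over general finite classes, and that two is attainable otherwise. Theorem 2 adapts the minimum-distance method, and Lemma 4 adapts the minimax argument of [1].

Moment matching and the smoothing of the absolute value in Section VII come from work on nonsmooth functionals [12], [3]. The additivity of norms described in the Introduction is a form of the Daugavet property [11]. These works do not supply hard instances among rational systems of fixed order, nor do they treat convolution experiments with feedback.

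## V. Input Design and the Factor Three

Fix $0<\eta\le1/12$ and let $M=\lceil65d^2m/\eta\rceil$. The input consists of $N$ independent random signs followed by $M$ zeros, so $n=N+M$. For a candidate model $G$, correlate its residual with the input:
$$z^G_j=\frac1N\sum_{t<N}u(t)(y-Gu)(t+j),\qquad0\le j<M.$$
Let $r(\tau)=N^{-1}\sum_tu(t)u(t+\tau)$ for $\tau\ne0$, and put $r(0)=0$. On the lags $0\le j<M$,
$$z^G=(T-G)+r*(T-G)+\nu,\qquad\nu_j=\frac1N\sum_{t<N}u(t)w(t+j). \tag{5}$$

*Lemma 2:* Let $V\subset\mathbb C^M$ be a finite set of vectors whose entries have modulus at most one. Let $0<\kappa<1$ and $N\ge cd^4\kappa^{-2}M\log(m|V|)$. For each $T$, with probability at least $0.99$,
$$|\langle v,r*(T-G)\rangle|\le\kappa\|T-G\|,\qquad|\langle v,\nu\rangle|\le\kappa\sigma \tag{6}$$
for all $v\in V$ and all $G\in\mathcal G_{d,m}$.

*Proof:* We use the Hanson–Wright inequality [13]. If $X$ has independent standard Gaussian or sign entries, then with probability at least $1-2e^{-x}$, the form $X^{\mathsf T}AX$ is within $c(\|A\|_F\sqrt x+\|A\|_{\rm op}x)$ of its mean.

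Fix $v$ and a system $S$. Then $N\langle v,r*S\rangle$ is a centered quadratic form in $u$. Its matrix is Toeplitz, with $\sum_jv_jS_{j-\tau}$ on diagonal $\tau$. Hence $\|A\|_{\rm op}\le M\|S\|_\infty$ and $\|A\|_F^2\le NM\|S\|_\infty^2$. Treating real and imaginary parts separately, we obtain
$$|\langle v,r*S\rangle|\le c\big(\sqrt{Mx/N}+Mx/N\big)\|S\|_\infty \tag{7}$$
except with probability $4e^{-x}$. The same bound, with $\sigma$ in place of $\|S\|_\infty$, holds for the bilinear form $\langle v,\nu\rangle$.

Let $G^\circ$ be a best approximation of $T$, and put $x=\log(1000m|V|)$. For every $v$, apply these bounds to the noise and to $S=T-G^\circ$. Also apply (7) to each $S=\lambda^k$, with $x$ replaced by
$$x+2\log(k+1)\le(3+2k/m)x.$$
The total failure probability is below $0.01$. Since $N\ge Mx$, Lemma 1 gives, for all $D\in\mathcal G_{2d,m}$,
$$|\langle v,r*D\rangle|\le c\sqrt{Mx/N}\sum_k(3+2k/m)|D_k|\le cd^2\sqrt{Mx/N}\,\|D\|.$$
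Finally, write $T-G=(T-G^\circ)+(G^\circ-G)$. The two terms have norms at most $\|T-G\|$ and $2\|T-G\|$. ∎

We next choose $V$ so that, for all systems $S$ and all $G,G'\in\mathcal G_{d,m}$,
$$\max_{v\in V}|\langle v,S\rangle|\le\|S\|,\qquad\max_{v\in V}|\langle v,G-G'\rangle|\ge(1-2\eta)\|G-G'\|. \tag{8}$$

*Tests for $\mathcal H_\infty$:* Take $v_j=(1-j/M)e^{ij\omega}$, with $\omega$ on a uniform grid of $\lceil\pi M/\eta\rceil$ points. Then $\langle v,S\rangle$ is a value of the Fejér mean
$$\Pi S=\sum_{j<M}(1-j/M)S_j\lambda^j.$$
The operator $\Pi$ is a contraction in $\mathcal H_\infty$. By Bernstein's inequality, the grid maximum of a polynomial of degree below $M$ is at least $1-\eta$ times its norm. Together with (1), this gives (8).

*Tests for $\ell_1$:* Let $K$ be the least even integer with $K\ge16/\eta^2$. Given $G^1,\dots,G^K\in\mathcal G_{d,m}$, put $v^i_j=1$ if $G^i_j$ is among the $K/2$ largest of $G^1_j,\dots,G^K_j$, and $v^i_j=-1$ otherwise. Break ties by index. Let $V$ consist of all vectors $v^i$ obtained in this way. Taking $K/2$ copies each of $G$ and $G'$, and using (1), gives (8).

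By Warren's theorem in the form given in [9], $s$ polynomials of degree at most $M$ in $l$ real variables have at most $(22Ms)^l$ sign patterns, zeros included. Each $G_j$ with $j<M$ is a polynomial of degree at most $M$ in the $2d+1$ coefficients of $G$. The vectors $v^i$ are determined by the signs of the differences $G^i_j-G^{i'}_j$. Therefore
$$|V|\le K(22K^2M^2)^{K(2d+1)}.$$

For both families, $\log|V|$ is at most $\log m$ times a polynomial in $d$ and $1/\eta$.

*Theorem 2:* Let $d\ge1$, $m\ge2$, and $C>3$. In either norm, there is a $(C,\epsilon)$-accurate procedure with estimates in $\mathcal G_{d,m}$ and
$$n\le c(d,C)\,m\log m\,(1+\sigma^2/\epsilon^2). \tag{9}$$
The constant is polynomial in $d$ and $1/(C-3)$.

*Proof:* Apply Lemma 2 with $\kappa=\eta\min(1,\epsilon/\sigma)$. Let $\tilde G\in\mathcal G_{d,m}$ minimize $J(G)=\max_v|\langle v,z^G\rangle|$ to within $\kappa\sigma$. Write $\gamma=\gamma(T)$ and $b=\|\tilde G-G^\circ\|$.

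On the event (6), we have $J(G^\circ)\le\gamma+\kappa(\gamma+\sigma)$. By (8),
$$
\begin{aligned}
(1-2\eta)b&\le\gamma+\max_v|\langle v,T-\tilde G\rangle|\\
&\le\gamma+J(\tilde G)+\kappa(\gamma+b+\sigma)\\
&\le(2+2\kappa)\gamma+\kappa b+3\kappa\sigma .
\end{aligned}
$$
It follows that
$$b\le(2+12\eta)\gamma+5\kappa\sigma,\qquad\|T-\tilde G\|\le(3+12\eta)\gamma+5\kappa\sigma. \tag{10}$$
Take $\eta=\min(1,C-3)/12$ and return $\tilde G$. ∎

For later use, (5), (6), and (10) also give
$$\max_{v\in V}|\langle v,z^{\tilde G}-(T-\tilde G)\rangle|\le\kappa(4\gamma+2\sigma). \tag{11}$$

A record of length linear in $m$ is needed even when there are no unmodeled dynamics.

*Proposition 1:* If $d\ge2$, every $(C,\epsilon)$-accurate procedure, in either norm, has $n\ge m\sigma^2/(15\epsilon^2)$.

*Proof:* The systems $0$ and $3\epsilon R_\omega$ lie in the model set and, by (3), are at least $3\epsilon$ apart. Accuracy forces their data laws to differ by at least $0.8$ in total variation. By Pinsker's inequality, the Kullback–Leibler divergence satisfies
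$$\frac{9\epsilon^2}{2\sigma^2}\,\mathbb E_0\|P_nR_\omega u\|_2^2\ge1.28$$
for every $\omega$. The law of $u$ under the zero system does not depend on $\omega$. By Parseval's identity, the average of $\|R_\omega u\|_2^2$ over $\omega$ is at most $4\|\beta_0\|_2^2\|u\|_2^2\le4n/m$. The claim follows. ∎

## VI. Identification in $\mathcal H_\infty$

### A. What Finite Data Cannot Reveal

The sign of the unmodeled dynamics at one frequency can be reversed without changing the data and at almost no cost in norm.

*Lemma 3:* For every $n\ge1$, $\delta>0$, and $\omega\in[\pi/4,3\pi/4]$, there is a system $\Phi$ with
$$P_n\Phi=1,\qquad\|\Phi\|_\infty\le1+\delta,\qquad|\Phi(e^{i\omega})+1|\le\delta.$$

*Proof:* Form $R_\omega$ with a time constant $m'$ in place of $m$, and put $\Phi=1-2(I-P_n)R_\omega$. On the upper half of the circle, $\Phi$ differs from $1-2\beta_\omega$ by at most $(6+4n)/m'$. Use (3) and conjugate symmetry, and take $m'$ large. ∎

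*Theorem 3:* Let $d\ge2$. Even if $\sigma=0$, no procedure of finite length is $(C,\epsilon)$-accurate in $\mathcal H_\infty$ in either of the following cases:

1) $C<3$, and the estimates lie in $\mathcal G_k$ with $k+1\le(3-C)m/100$;

2) $C<2$, with no restriction on the estimates.

*Proof:* For case 1), we construct many systems that all look like a pure delay. Let $J=4(k+1)$. For the $2k+3$ integers $l$ from $k+1$ to $3(k+1)$, put
$$\omega_l=\pi l/J,\qquad s_l=(-1)^l=e^{iJ\omega_l},\qquad G^l=2s_lR_{\omega_l}.$$
We have
$$\lambda^J-2s_l\beta_{\omega_l}=\lambda^J(1-2\beta_{\omega_l})+2\beta_{\omega_l}(\lambda^J-s_l).$$
Since $|\lambda^J-s_l|\le J|\lambda-e^{i\omega_l}|$ on the circle, (3) gives
$$\|\lambda^J-G^l\|_\infty\le1+(4J+6)/m\le1+0.22(3-C).$$

Take $\Phi^l$ from Lemma 3 at the frequency $\omega_l$. Put $h=4\epsilon/(3-C)$ and
$$T^l=h\big[G^l+(\lambda^J-G^l)\Phi^l\big].$$
All the $T^l$ have the same first $n$ coefficients as $h\lambda^J$. The law of $\hat G$ is therefore the same for all $l$. Moreover,
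$$\gamma(T^l)\le(1+\delta)\big(1+0.22(3-C)\big)h,\qquad s_l\operatorname{Re}T^l(e^{i\omega_l})\ge(3-2\delta)h.$$

Call $l$ *missed* if $s_l\operatorname{Re}\hat G(e^{i\omega_l})\le0$. The function $\operatorname{Re}\hat G(e^{i\omega})$ is a cosine polynomial of degree at most $k$ divided by a positive function. It changes sign at most $k$ times on $(0,\pi)$. Of the $2k+2$ pairs of consecutive indices, at least $k+2$ thus contain a missed index. More than a quarter of the indices are missed.

Hence some fixed $l$ is missed with probability greater than $1/4$. When it is missed, $\|T^l-\hat G\|_\infty\ge(3-2\delta)h$. For small $\delta$, this exceeds $C\gamma(T^l)+\epsilon$.

For case 2), take $T^\pm=\pm h(1-\Phi)$ with $h=2\epsilon/(2-C)$. Both systems produce the data of the zero system. Each is within $(1+\delta)h$ of a constant model, and they are at least $2(2-\delta)h$ apart. For one of them, the error is at least $(2-\delta)h$ with probability at least $1/2$. This violates (4) for small $\delta$. ∎

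### B. Estimates of High Order

*Theorem 4:* For $d\ge1$, $m\ge2$, and $C>2$, there is a $(C,\epsilon)$-accurate procedure in $\mathcal H_\infty$ that satisfies (9). Its estimates have order at most $c(d,C)m$.

*Proof:* Return $\hat G=\tilde G+\Pi z^{\tilde G}$, which has order at most $d+M$. We have
$$T-\hat G=(I-\Pi)(T-G^\circ)+(I-\Pi)(G^\circ-\tilde G)+\Pi(T-\tilde G-z^{\tilde G}).$$
The first term has norm at most $2\gamma$. The second has norm at most $\eta b$, by (1). The third has norm at most $2\kappa(4\gamma+2\sigma)$, by (11) and the choice of grid. By (10), the sum is at most $(2+11\eta)\gamma+5\kappa\sigma$. Take $\eta$ small. ∎

For $d\ge2$ and $2<C<3$, the least order with which the factor $C$ can be guaranteed is therefore proportional to $m$ as $m$ grows.

## VII. Identification in $\ell_1$

### A. The Factor Two

*Lemma 4:* Let $V$ be the $\ell_1$ test family of Section V. For every $x\in\mathbb R^M$, there is $F\in\mathbb R^M$ such that
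$$(1-\eta)\|F-P_MG\|_1\le\max_{v\in V}|\langle v,x-G\rangle|\qquad\text{for all }G\in\mathcal G_{d,m}.$$

*Proof:* Denote the right side by $J_x(G)$. Each constraint defines a compact convex set, so it suffices to satisfy finitely many. By the minimax theorem, it then suffices to prove
$$(1-\eta)\min_F\mathbb E\|F-P_MG\|_1\le\mathbb EJ_x(G) \tag{12}$$
for every random model $G$ with finitely many values.

Draw independent copies $G^1,\dots,G^K$ and form the vectors $v^i$. These vectors sum to zero, so
$$\sum_iJ_x(G^i)\ge\sum_i\langle v^i,G^i\rangle=\sum_{j<M}\min_a\sum_i|G^i_j-a|.$$

Fix $j$, and let $X_i$ be $G^i_j$ minus a median of its law. Let $s_i=\operatorname{sign}X_i$, with the value at zero chosen in $[-1,1]$ so that $\mathbb Es_i=0$. Then $|X_i-a|\ge|X_i|-as_i$. A sample median $a$ satisfies $|a|\le(2/K)\sum_i|X_i|$. With $\bar s=K^{-1}\sum_is_i$, this gives
$$\mathbb E\min_a\frac1K\sum_i|X_i-a|\ge\mathbb E|X_1|-2\,\mathbb E|X_1\bar s|\ge\Big(1-\frac4{\sqrt K}\Big)\mathbb E|X_1|.$$
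The last step uses the independence of $X_1$ from $s_2,\dots,s_K$. Summing over $j$ proves (12). ∎

*Theorem 5:* For $d\ge1$, $m\ge2$, and $C>2$, there is a $(C,\epsilon)$-accurate procedure in $\ell_1$, with estimates of unrestricted order, that satisfies (9).

*Proof:* Apply Lemma 4 to $x=P_M\tilde G+z^{\tilde G}$, and return $\hat G=F+(I-P_M)\tilde G$. By (1), (10), and (11),
$$\|T-\hat G\|_1\le\gamma+\frac{\gamma+\kappa(4\gamma+2\sigma)}{1-\eta}+\eta b\le(2+10\eta)\gamma+4\kappa\sigma.$$
Take $\eta$ small. ∎

### B. Every Factor Above One

To approach the best model, we estimate the residual norm itself. Correcting the bias of the absolute value saves a logarithm.

*Theorem 6:* For $d\ge1$, $m\ge2$, and $C>1$, there is a $(C,\epsilon)$-accurate procedure in $\ell_1$ with estimates in $\mathcal G_{d,m}$ and
$$n\le c(d,C)\,m^2\Big(1+\frac{\sigma^2}{\epsilon^2\log m}\Big).$$

*Proof:* We may enlarge $M$ so that it exceeds any given constant depending on $d$ and $\eta$.

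*Step 1) The input.* Apply Lemma 2 with $V=\{-1,1\}^M$ and $\kappa=\eta$. This requires $N\ge c(d,\eta)M^2$. Put $\mu^G=z^G-\nu$, which does not depend on the noise. With probability at least $0.99$,
$$\|\mu^G-P_M(T-G)\|_1\le\eta\|T-G\|_1\qquad\text{for all }G\in\mathcal G_{d,m}. \tag{13}$$

Given $u$, the vector $\nu$ is Gaussian with covariance $s^2\Sigma$, where $s=\sigma/\sqrt N$ and $\Sigma$ has unit diagonal. Since $\mathbb E\|\Sigma-I\|_F^2\le M^2/N\le0.01$, we have $\|\Sigma\|_{\rm op}\le2$ with probability at least $0.99$. Fix an input with both properties.

*Step 2) The loss.* Let $\Omega=\frac12\sqrt{\log M}$ and
$$\varphi(t)=\frac2\pi\int_0^\Omega\frac{1-e^{\omega^2/2}\cos\omega t}{\omega^2}\,d\omega .$$
Recall that $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\omega^{-2}d\omega$. For a standard Gaussian $g$ and large $M$, it follows that
$$\big|\mathbb E\varphi(t+g)-|t|\big|\le2/\Omega,\qquad\big|\varphi(t)-|t|\big|\le M^{1/4},\qquad|\varphi'(t)|\le M^{1/4}.$$
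The last two bounds use $e^{\omega^2/2}-1\le\omega^2M^{1/8}/2$ on $[0,\Omega]$ and the boundedness of the sine integral. Define
$$\Lambda(G)=s\sum_{j<M}\varphi(z_j^G/s),\qquad\zeta=Ms/\Omega.$$

For fixed $G$, the mean of $\Lambda(G)$ is within $2\zeta$ of $\|\mu^G\|_1$. As a function of a standard Gaussian vector, $\Lambda(G)$ has Lipschitz constant at most $\sqrt2\,sM^{3/4}$. By Gaussian concentration,
$$\mathcal P\big\{\big|\Lambda(G)-\|\mu^G\|_1\big|>3\zeta\big\}\le2\exp(-\sqrt M/\log M). \tag{14}$$

*Step 3) Uniformity.* Consider the models with $\|G-G^\circ\|_1\le M(\gamma+\zeta)$. By (2), applied to $G-G^\circ\in\mathcal G_{2d,m}$, they have a net of mesh $(\gamma+\zeta)/M^3$ with at most $M^{c(d)}$ elements. Also,
$$\|\mu^G-\mu^{G'}\|_1\le M\|G-G'\|_1.$$
A union bound in (14) therefore shows that, with probability tending to one as $M$ grows,
$$\big|\Lambda(G)-\|\mu^G\|_1\big|\le\eta\|T-G\|_1+4\zeta \tag{15}$$
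for all these models.

For every other model, $\|T-G\|_1\ge M\zeta$. The left side of (15) is always at most $\|\nu\|_1+sM^{5/4}$. With probability at least $1-M^{-1/4}$, this is at most $2sM^{5/4}\le\eta M\zeta$. So (15) holds on all of $\mathcal G_{d,m}$. The total failure probability is below $0.1$.

*Step 4) The estimate.* Let $\hat G$ minimize $\Lambda$ over $\mathcal G_{d,m}$ to within $\zeta$, and put $a=\|T-\hat G\|_1$. By (13) and (15),
$$\|P_M(T-\hat G)\|_1\le\|P_M(T-G^\circ)\|_1+2\eta(a+\gamma)+9\zeta.$$
By (1), the norms of the corresponding tails differ by at most $\eta(a+\gamma)$. Hence
$$(1-3\eta)a\le(1+3\eta)\gamma+9\zeta,$$
and $a\le(1+8\eta)\gamma+12\zeta$. Take $\eta$ small and require also $N\ge576M^2\sigma^2/(\epsilon^2\log M)$. ∎

### C. The Cost of Crossing the Threshold

We first construct a rare spike whose moments imitate those of a nearly constant variable. We then show that no input can detect the substitution. Lemmas 5–7 are proved in the Appendix.

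*Lemma 5:* For $0<\theta\le1/4$ and an integer $L\ge1$, there are random variables $X$ and $Z$, bounded in modulus by $4L/\theta^2$, that have the same first $L$ moments and satisfy
$$\mathbb E|Z-1|\le2\theta,\qquad\mathcal P\{X\ne0\}\le2\theta,$$
$$\big|\theta^{-1}\mathcal P\{X=1/\theta\}-1\big|\le\theta,\qquad\mathbb E\big[|X|1_{\{X\ne1/\theta\}}\big]\le\theta.$$

*Lemma 6:* Fix a procedure of length $n$ and all coefficients of $T$ except $T_k$. Let $T_k$ be $t_0+Y$ or $t_0+Y'$. Suppose $Y$ and $Y'$ have the same first $L$ moments and are bounded in modulus by $\alpha\sigma\sqrt{L/(11n)}$, where $\alpha\le1$. Then the two laws of the data and the estimate differ by at most $\alpha2^{-L}$ in total variation.

*Proposition 2:* Let $H\ge1$ and $0<\eta<1$. Consider a system $F$ and at most three systems $G^j$ such that $f^j=F-G^j$ satisfies
$$\|f^j\|_1=h>0,\qquad|f^j_k|\le(Hh/m)(1-1/m)^k.$$
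Suppose every estimate that a procedure can return satisfies $\max_j\|\hat G-G^j\|_1\ge bh$, where $b\le2$. If
$$m\ge m_0(H,\eta),\qquad n\le c(H,\eta)\frac{m^2\sigma^2}{h^2\log m},$$
then there are $j$ and $T$ with $\|T-G^j\|_1\le(1+\eta)h$ and
$$\mathcal P_T\{\|T-\hat G\|_1\ge(1+b-\eta)h\}\ge1/4.$$

*Proof:* Take $\theta$ small in terms of $\eta$, and let $L=\lceil2\log_2m\rceil$. Choose $c(H,\eta)$ so that
$$n\le\frac{\theta^4m^2\sigma^2}{176H^2h^2L}. \tag{16}$$

*Step 1) Indistinguishable priors.* With independent variables $\xi_{ik}$, define
$$T_k=F_k+\sum_if^i_k(\xi_{ik}-1).$$
Under the reference prior, all the $\xi_{ik}$ have the law of $Z$. Under prior $j$, the variables $\xi_{jk}$ have the law of $X$ instead.

Pass from the reference prior to prior $j$ one coefficient at a time. Only $k<n$ affects the data. By (16), Lemma 6 applies to coefficient $k$, conditionally on the other variables, with $\alpha=(1-1/m)^k$. The two laws of $\hat G$ thus differ by at most $m2^{-L}\le1/m$.

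Under the reference prior, some $j$ satisfies $\|\hat G-G^j\|_1\ge bh$ with probability at least $1/3$. Fix this $j$ and work under prior $j$. There the same event has probability at least $1/3-1/m$.

*Step 2) The residual consists of spikes.* Write $T=G^j+S+U$, where
$$S_k=\theta^{-1}f^j_k\,1_{\{\xi_{jk}=1/\theta\}}.$$
Lemma 5 gives $\mathbb E\|U\|_1\le5\theta h$. The mean of $\|S\|_1$ is within $\theta h$ of $h$, and its variance is at most $2Hh^2/(\theta m)$.

*Step 3) The estimate cannot locate the spikes.* Put $D=G^j-\hat G$ if this difference has norm at most $5h$, and $D=0$ otherwise. The variable $Y_k=\min(|D_k|,|f^j_k|/\theta)$ is a function of the estimate.

By Pinsker's inequality and (16), the laws of the estimate given $\xi_{jk}=1/\theta$ and given $\xi_{jk}=0$ differ by at most
$$|f^j_k|\sqrt n/(2\theta\sigma)\le\theta.$$
Since $\mathcal P\{\xi_{jk}=0\}\ge1/2$, we obtain
$$\mathbb E[Y_k\mid\xi_{jk}=1/\theta]\le2\,\mathbb E|D_k|+|f^j_k|.$$
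The overlap $O=\sum_k\min(|D_k|,|S_k|)$ therefore satisfies $\mathbb EO\le2\theta(10h+h)=22\theta h$.

*Step 4) The errors add.* By the inequalities of Markov and Chebyshev, the three quantities $\|U\|_1$, $O$, and $\big|\|S\|_1-h\big|$ are all at most $\sqrt\theta\,h$, except with probability $27\sqrt\theta+o(1)$ as $m\to\infty$. On this event, $\|T-G^j\|_1\le(1+2\sqrt\theta)h$.

If $\|G^j-\hat G\|_1>5h$, the error is then at least $3h$. Otherwise,
$$\|T-\hat G\|_1\ge\|S\|_1+\|D\|_1-2O-\|U\|_1\ge h+\|G^j-\hat G\|_1-4\sqrt\theta\,h.$$
For small $\theta$ and large $m$, both inequalities in the proposition thus hold with joint probability at least $1/4$. Some $T$ in the support of the prior then has the required properties. ∎

It remains to find three rational models that no estimate of order $d$ can serve simultaneously. We use $d+1$ modes with widely separated time constants.

*Lemma 7:* Given $d\ge2$ and $\eta>0$, there is $A>1$ such that the following holds for all large $m$. Put
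$$b_i=\frac{A^i}m,\qquad E^i(\lambda)=\frac{b_i}{1-(1-b_i)\lambda},\qquad F=\sum_{i=0}^dE^i,\qquad G^j=F-E^j.$$
Then every $\hat G\in\mathcal G_d$ satisfies $\max_{j\in\{0,1,2\}}\|\hat G-G^j\|_1\ge2-\eta$.

*Theorem 7:* Let $d\ge2$ and $1\le C<C_*$, with $C_*$ as in Theorem 1. If $m\ge m_0(d,C)$, every $(C,\epsilon)$-accurate procedure in $\ell_1$ has
$$n\ge c(d,C)\frac{m^2\sigma^2}{\epsilon^2\log m}.$$

*Proof:* Put $\eta=(C_*-C)/6$, $h=\epsilon/\eta$, and $b=C_*-1-\eta$.

For estimates in $\mathcal G_d$, use the systems of Lemma 7 multiplied by $h$, with $H=A^2$. For unrestricted estimates, use $F=h\beta_0$ and the two models $0$ and $2h\beta_0$, with $H=1$. In both cases the models lie in $\mathcal G_{d,m}$, and the hypotheses of Proposition 2 on $F$ and the $G^j$ hold.

If $n$ is below the stated bound, we obtain a system with $\gamma(T)\le(1+\eta)h$ whose error, with probability at least $1/4$, is at least
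$$(C_*-2\eta)h=(C+4\eta)h>C\gamma(T)+\epsilon.$$
This contradicts (4). ∎

## VIII. Conclusion

For scalar rational models of fixed order at least two and long memory, the worst-case price of identifying a simple model in $\mathcal H_\infty$ or $\ell_1$ is a factor of three in the unmodeled dynamics. Above this factor, one random binary input and a record of nearly linear length suffice for every stable system. Below it, the problem has no solution in $\mathcal H_\infty$, and in $\ell_1$ it costs almost as much as estimating the impulse response over the memory of the model. Giving up low order moves the threshold to two.

Several questions remain. Above the threshold, our bounds differ by a factor $\log m$, which feedback may be able to remove. The proof of Lemma 7 needs $m$ at least exponential in $d$, and the joint dependence on $d$ and $m$ is open. Finally, our estimators minimize nonconvex criteria, and we make no claim about their running time. Exact $\mathcal H_\infty$ rational approximation is NP-hard when the order is part of the input [16].

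## Appendix

*Proof of Lemma 5:* Let $\rho=4L/\theta^2$ and $I=\{x:1\le|x|\le\rho\}$. For a real polynomial $g$ of degree at most $L$, Bernstein's inequality gives
$$|g'(x)|\le\tfrac12\theta^2\max_{[-\rho,\rho]}|g|,\qquad|x|\le\rho/2.$$
It follows that $\max_{[-\rho,\rho]}|g|\le2\max_I|g|$, and hence that
$$|g(1)-g(1/\theta)|\le\theta\max_I|g|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $I$, of total variation at most $\theta$, with $g(1)-g(1/\theta)=\int g\,d\chi$ for all such $g$.

Let $d\tau=d\chi/x$, with Jordan decomposition $\tau_+-\tau_-$. Taking $g=x^{l-1}$ shows that the positive measures
$$\delta_1+\tau_-\qquad\text{and}\qquad\theta\delta_{1/\theta}+\tau_+$$
have equal moments of orders $1,\dots,L$. Divide both by $1+\tau_-(I)\in[1,1+\theta]$. The first becomes the law of $Z$. The second, completed by an atom at zero, becomes the law of $X$. The four estimates follow from $|\tau|(I)\le\int|x|\,d|\tau|\le\theta$. ∎

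*Proof of Lemma 6:* Write $T_k=t_0+x$. Append to the experiment one further observation,
$$x\Big(n-\sum_{t<n}u(t-k)^2\Big)^{1/2}+w',$$
where $w'$ is independent Gaussian noise of variance $\sigma^2$. This cannot decrease the total variation distance.

The input rule is the same for every $x$, so it cancels from the likelihood ratio. In the enlarged experiment, the squares of the regressors of $x$ sum to exactly $n$. The likelihood ratio against $x=0$ is therefore
$$\exp(x'\xi-x'^2/2),\qquad x'=x\sqrt n/\sigma,$$
where the statistic $\xi$ does not depend on $x$. This ratio has mean one for every real $x'$. Hence $\xi$ is standard Gaussian when $x=0$.

Expand the ratio as $\sum_lx'^l\mathrm{He}_l(\xi)/l!$. The Hermite polynomials are orthogonal, with $\mathbb E\,\mathrm{He}_l(\xi)^2=l!$. On averaging over $Y$ and over $Y'$ and subtracting, the terms with $l\le L$ cancel. By the Cauchy–Schwarz inequality, the total variation distance is at most
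$$\Big(\sum_{l>L}\frac{(\alpha^2L/11)^l}{l!}\Big)^{1/2}\le\alpha\Big(\sum_{l>L}4^{-l}\Big)^{1/2}\le\alpha2^{-L},$$
where we used $l!\ge(l/e)^l$. ∎

*Proof of Lemma 7:*

*Step 1) One functional for each mode.* Fix $B\ge\max\{3,(6d+1)/\eta\}$. Let $A\ge B^2$ and $m\ge BA^d$. Put
$$x_i^-=1-Bb_i,\qquad x_i^+=1-b_i/B,\qquad\psi_i(S)=S(x_i^+)-S(x_i^-).$$
The intervals $[x_i^-,x_i^+]\subset[0,1)$ have disjoint interiors. Thus $\sum_i|\psi_i(S)|\le\|S\|_1$ for every system $S$.

Direct substitution gives $\psi_i(E^i)\ge1-3/B$. Since $\|E^i\|_1=1$, the vector $\psi(E^i)$ is within $6/B$ of the $i$th unit vector in the $\ell_1$ distance. Hence $\psi(G^j)$ is within $6d/B$ of the vector that has a zero in position $j$ and ones elsewhere.

*Step 2) An estimate of order $d$ misses a mode.* We may assume $\|\hat G\|_\infty\le d+2$, since otherwise the conclusion is immediate. Write $\hat G=p/q$, with $q$ free of zeros in the closed disc, and put
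$$\Theta=\lambda^dq(1/\lambda)/q(\lambda),\qquad W=\lambda^dp(1/\lambda)/q(\lambda).$$
Then $\Theta$ is a Blaschke product with $d$ zeros $a_l$, the function $W$ is analytic in the disc, and $\hat G=\Theta\overline W$ on the circle.

Let $\mathbb E_x$ denote the Poisson average at $x$, and let $Q=\hat G-\hat G(x)$. Since $\mathbb E_xQ=\mathbb E_x(QW)=0$,
$$\mathbb E_x|Q|^2=\mathbb E_x\big[\overline{QW}\,(\Theta-\Theta(x))\big].$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E_x|Q|^2\le(d+2)^2\big(1-|\Theta(x)|^2\big)\le4(d+2)^2\sum_le^{-\operatorname{dist}(x,a_l)}.$$
Here the hyperbolic distance is normalized by $\operatorname{dist}(0,t)=\log\frac{1+t}{1-t}$.

The $d+1$ points $1-b_i$ are at mutual distance at least $\log A$. One of them, say $x=1-b_i$, is therefore at distance at least $\frac12\log A$ from every $a_l$. Also $\operatorname{dist}(x,x_i^\pm)\le\log(2B)$. Harnack's inequality gives
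$$|\hat G(x_i^\pm)-\hat G(x)|^2\le\mathbb E_{x_i^\pm}|Q|^2\le2B\,\mathbb E_x|Q|^2\le8Bd(d+2)^2/\sqrt A.$$
If $A$ is large in terms of $B$ and $d$, then $|\psi_i(\hat G)|\le1/B$.

*Step 3) Comparison with two models.* Choose distinct $j,j'\in\{0,1,2\}\setminus\{i\}$. Compare $\psi(\hat G)$ with the two zero–one vectors of Step 1, and add the distances. Position $i$ contributes at least $2-2/B$. Positions $j$ and $j'$ contribute at least one each. Therefore
$$\|\hat G-G^j\|_1+\|\hat G-G^{j'}\|_1\ge4-(12d+2)/B\ge4-2\eta.\qquad∎$$
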